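\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bfm}{\mathbf{m}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Conditional autocorrelation and the detection limit]{Conditional autocorrelation and the detection limit for a Gaussian moving average with external noise}
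\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations of P\k{a}czek, Jelito, Pitera and Wy\l{}oma\'nska (2024) show that the quantile conditional autocorrelation detects a Gaussian MA(1) signal through noise which defeats the ordinary autocorrelation. In this paper, we determine how much better any other test can do in the worst case. Let the signal have lag one correlation $\rho>0$, and let the additive i.i.d.\ noise be arbitrary except that it vanishes with probability at least $\eps$. We construct a noise for which every test of fixed level and power needs a sample of order $\rho^{-2}\eps^{-4}\log^{-2}(e/\eps)$. We prove that the conditional autocorrelation test, with one quantile split adapted to the marginal law, succeeds with a sample of this order for every such noise. We also find the exact constant for the best test as $\eps\to0$. For weak dependence and rare noise, we show that the one-sided conditional autocorrelation test attains both the optimal constant and its first correction.
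\end{abstract}

\maketitle

\section{Introduction}

The sample autocorrelation is the usual first check for serial dependence, and a few outliers are enough to spoil it. Many robust replacements are available, see \cite{Dur2015} and \cite{MonRui2026}. One of them comes from a characterisation of independence: two random variables are independent exactly when they are uncorrelated conditionally on every quantile rectangle, see \cite{JJP2024} and \cite{Tar2024}. On this basis, \cite{PJPW2024} defined the conditional autocorrelation function (CACF). For i.i.d.\ series, they proved that its estimator is consistent and, if the conditioning set is known, asymptotically normal. Their evidence on power is numerical, and their first benchmark is a Gaussian MA(1) signal with independent {\it external noise} added to it. With a suitable quantile split, the CACF has nearly full power in cases where the ordinary autocorrelation has almost none. This raises the question of how much room is left for a better test.

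In this paper, we answer this question for the worst-case sample size. We assume that the signal has lag one correlation $\rho>0$ and allow every noise law which leaves an observation unchanged with probability at least $\eps=1-P$. Fix the level and the power. Let $n_*$ be the worst-case sample size needed by the best test, and $n_{\rm c}$ the one needed by the CACF test with the best split. As in the simulations just mentioned, the marginal law is known. Theorem~\ref{th:rate} states that, uniformly in $\rho$ and $\eps$,
\begin{equation}\label{eq:intro}
n_*\asymp n_{\rm c}\asymp\frac{1}{\rho^2\eps^4\log^2(e/\eps)}.
\end{equation}
Thus, using more splits, more lags, or the exact likelihood can gain only a constant factor. The upper bound concerns the statistic used in practice, with an estimated conditioning set. It remains true for an unknown noise law if the split is learnt from the data.

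We also obtain exact constants at both ends of the range of $\eps$. Let $z$ be the sum of the normal quantiles corresponding to the level and the power. Theorem~\ref{th:frequent} gives
\[
n_*\sim\frac{z^2\pi^4(1-\rho)^2}{\rho^2\eps^4\log^2(1/\eps)},\quad \eps\to0.
\]
Theorem~\ref{th:rare} shows that, if first $\rho\to0$ and then $P\to0$, both $\rho^2n_*$ and $\rho^2n_{\rm c}$ behave like $z^2(1+(4+o(1))P\log(1/P))$, where the CACF test is one-sided.

A proportion $\eps^2$ of consecutive pairs is free of noise, so one might expect $\eps^{-2}$ in~\eqref{eq:intro}. However, the noise can conceal which observations these are. Our least favourable noise is a wide Laplace law which is replaced, near the origin only, by a lattice containing the prescribed atom. The Gaussian signal smooths out this lattice only if its spacing is at most of order $\log^{-1/2}(1/\eps)$, which is the origin of the logarithm.

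Let us comment on earlier work. Minimax detection of correlation is studied, for other classes of alternatives, by \cite{ABL2012} and \cite{GGL2013}. Our noise model is also known as mean-shift or oblivious contamination. Fourier methods give optimal rates for location and scale in this model, see \cite{KotGao2024} and, for related bounds, \cite{DIKL2026}. In regression, the sample size scales polynomially like $\eps^{-2}$, see \cite{DNS2021}. The idea of hiding an atom in a lattice law which imitates a continuous one is used by \cite{DGKLP2025} in a computational lower bound. It is also present in the problem of \cite{Mal1978}, who asked which additive contamination of the normal law has the least Fisher information and proposed a geometric law on a lattice. The limit $P\to0$ of that problem is classical, see \cite{Bic1983}, \cite{DonJoh1994} and \cite{Joh1994}, and Theorem~\ref{th:rare} uses arguments from this line of work. As a by-product, we show that in the opposite limit the least Fisher information is asymptotic to $\pi^{-2}\eps^2\log(1/\eps)$. We are not aware of an earlier source for this formula, for the rate~\eqref{eq:intro}, or for any optimality property of the CACF.

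Section~\ref{S:prelim} contains the testing framework and auxiliary facts. In Section~\ref{S:noise}, we construct the least favourable noise. Then, in Section~\ref{S:cacf}, we prove~\eqref{eq:intro}. Finally, Section~\ref{S:exact} is devoted to the exact constants.

\section{Preliminaries}\label{S:prelim}

Let $\{W_t\}_{t\in\mathbb Z}$ be i.i.d.\ $\cN(0,1)$ and let $\{\psi_t\}_{t\in\mathbb Z}$ be an independent i.i.d.\ sequence with law $G$. Following Section~5.1 of \cite{PJPW2024}, we set
\[
X_t:=Z_t+\psi_t,\qquad Z_t:=\sigma(W_t+\theta W_{t-1}),\qquad \sigma^2:=\frac1{1+\theta^2},\qquad \rho:=\sigma^2\theta.
\]
We consider $\theta\geq0$. Since $\theta$ and $1/\theta$ give the same law, we assume $\theta\in[0,1]$, so that $\rho\in[0,\frac12]$. Let $\cG_\eps$ be the set of laws with $G(\{0\})\geq\eps$. For $\eps=1-P$, it contains the discrete noise of that paper, which equals $\pm r$ with probability $P/2$ each and zero otherwise.

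We write $\varphi_v$ for the $\cN(0,v)$ density and put $f_v:=\varphi_v*G$. For every $\theta$, the variable $X_t$ has density $f:=f_1$. Its distribution function is $F$, and $M:=\max f$. The Fourier transform is $\hat\nu(\xi):=\int e^{i\xi x}\nu(dx)$, and $U$ is a generic $\cN(0,1)$ variable.

Given a quantile split $0<p<q<1$, let $A:=[F^{-1}(p),F^{-1}(q)]^2$. The lag one CACF, denoted by $\rho_A$, is the correlation of $X_0$ and $X_1$ given $(X_0,X_1)\in A$. Its estimator $\hat\rho_{(p,q)}$ is the sample correlation of those pairs $(X_t,X_{t+1})$, $1\le t\leq n$, which lie in a random rectangle $\hat A$. The sides of $\hat A$ join the order statistics of ranks $[np]+1$ and $[nq]$ in the respective coordinate. An undefined correlation is set to zero.

Fix $\alpha,\beta\in(0,\frac12)$ and put $z:=z_\alpha+z_\beta$, where $z_\alpha:=\Phi^{-1}(1-\alpha)$. A test based on $X_1,\ldots,X_{n+1}$ is {\it successful} for $(\theta,G)$ if it rejects with probability at most $\alpha$ under $(0,G)$ and at least $1-\beta$ under $(\theta,G)$. A {\it CACF test} rejects when $\hat\rho_{(p,q)}$ exceeds its $(1-\alpha)$-quantile under $(0,G)$. We define
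\begin{align*}
n_*(\theta,\eps)&:=\min\{n\geq1\colon \text{for every $G\in\cG_\eps$ some test is successful}\},\\
n_{\rm c}(\theta,\eps)&:=\min\{n\geq1\colon \text{for every $G\in\cG_\eps$ some CACF test is successful}\}.
\end{align*}
Clearly, $n_*\leq n_{\rm c}$. Unless stated otherwise, the positive constants $c,C$ depend only on $\alpha$, $\beta$ and, where present, an auxiliary parameter $\gamma$.

\begin{lemma}\label{lm:basic}
We have $M\geq G(\{0\})/\sqrt{2\pi}$ and $|f^{(k)}|\leq CM$ for $k\leq3$. The density of $(X_0,X_1)$ is at most $2M^2$. Also, for bounded $h$ and $H(y):=\int h(x)f_{1-\rho}(x-y)\,dx$, we get
\begin{equation}\label{eq:positive}
\E[h(X_0)h(X_1)]=\E[H(\sqrt\rho\,U)^2]\geq\Big(\int hf\Big)^2+\rho\Big(\int hf'\Big)^2.
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from $M\geq f(0)$. Note that $f_v\leq M$ for $v\geq1$. The next two bounds follow because $|\varphi_1^{(k)}|\leq C\varphi_2$ and the density of $(Z_0,Z_1)$ is at most $\sqrt3\,\varphi_{1+\rho}(x)\varphi_{1+\rho}(y)$. For the equality in~\eqref{eq:positive}, represent $Z_j$ as $\sqrt\rho\,U+\sqrt{1-\rho}\,U_j$, $j=0,1$, with independent standard normal variables, and condition on $U$. Finally, apply Bessel's inequality to the orthonormal pair $1,U$. Indeed, $\E H(\sqrt\rho\,U)=\int hf$, and integration by parts gives $\E[UH(\sqrt\rho\,U)]=-\sqrt\rho\int hf'$.
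\end{proof}

The next lemma states that an atom forces the smoothed density to be either high or not flat. Its proof is the classical Fej\'er kernel bound for an atom, combined with deconvolution.

\begin{lemma}\label{lm:atom}
Let $\gamma\in(0,1)$. For any $G\in\cG_\eps$, $v\in[\frac12,1]$ and $\omega\geq1$, we get
\[
(1-\gamma)\frac{\eps\omega}{2\pi}\leq M+C\omega^4e^{v\omega^2/2}\|f_v'\|_\infty.
\]
\end{lemma}
\begin{proof}
Take a real, even and smooth $b$ supported in $(-\frac12,\frac12)$, with $\int b^2=1$ and $(\int b)^2\geq1-\gamma$. Then $k:=\hat b^2/(2\pi)$ is a probability density, $k(0)\geq(1-\gamma)/(2\pi)$, and $\hat k$ is smooth and supported in $[-1,1]$. Define $u$ by $\hat u(\xi)=\hat k(\xi/\omega)e^{v\xi^2/2}$. We have $\int u=1$, and three integrations by parts give $|u(x)|\leq C\omega^4e^{v\omega^2/2}(1+|x|)^{-3}$. Hence,
\[
\eps\omega k(0)\leq\int\omega k(\omega x)\,G(dx)=\int uf_v\leq f_v(0)+C\omega^4e^{v\omega^2/2}\|f_v'\|_\infty.
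\]
Since $f(0)=\E f_v(\sqrt{1-v}\,U)$, we also have $f_v(0)\leq M+\|f_v'\|_\infty$.
\end{proof}

The pairs $(X_t,X_{t+1})$ are $2$-dependent, and we use two standard results for them. The first is the central limit theorem of \cite{Ber1973}. For a triangular array with stationary $2$-dependent rows and bounded fourth moments, the centred row sums divided by $\sqrt n$ are asymptotically normal whenever their variances converge; a zero limit is covered by Chebyshev's inequality.

The second is a maximal inequality. Let $A_0$ be a rectangle or the empty set, let $\phi$ be a polynomial with $|\phi|\leq1$ on a Borel set $S$, and put $\phi_R:=\phi\cdot(1_R-1_{A_0})$. Then
\begin{equation}\label{eq:maximal}
\E\sup_R\Big|\frac1n\sum_{t=1}^n\phi_R(X_t,X_{t+1})-\E\phi_R(X_0,X_1)\Big|\leq C\sqrt{\frac{\bP[(X_0,X_1)\in S]}{n}},
\end{equation}
where $R$ runs over rectangles with $R\triangle A_0\subset S$. This is the bound for a VC-subgraph class with envelope $1_S$, applied to each residue class of $t$ modulo $3$; see Theorems~2.6.7 and~2.14.1 in \cite{VW1996}.

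\section{Construction of a least favourable external noise}\label{S:noise}

In this section, we construct a noise under which the series is very close to an i.i.d.\ one. First, we reduce the Kullback--Leibler divergence of the whole sample to a trivariate quantity. For $s\in[0,\rho]$, let $\bp_s$ be the density of $\cN_3(0,\Sigma_s)*G^{\otimes3}$, where
\[
\Sigma_s:=\begin{pmatrix}\sigma^2&\rho&0\\ \rho&1&s\\0&s&1\end{pmatrix}.
\]
The corresponding quadratic form is
\[
Q_s(\xi)=\sigma^2(\xi_1+\theta\xi_2)^2+\sigma^2(\xi_2+s\sigma^{-2}\xi_3)^2+(1-s^2\sigma^{-2})\xi_3^2.
\]
Since $s\sigma^{-2}\leq\theta\leq1$ and $\sigma^2\geq\frac12$, for an absolute constant $c_0>0$ we get
\begin{equation}\label{eq:Q}
Q_s(\xi)\geq c_0|\xi|^2,\qquad Q_s(\xi)\geq(1-\rho)\xi_3^2.
\end{equation}
We also use the identity $\partial_s\bp_s=\partial_2\partial_3\bp_s$ of \cite{Pla1954}, which is immediate on the Fourier side.

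\begin{lemma}\label{lm:KL}
For any $G$, the divergence of the law of $(X_1,\ldots,X_{n+1})$ under $(\theta,G)$ from its law under $(0,G)$ is at most $n\KL(\bp_\rho\|\bp_0)$.
\end{lemma}
\begin{proof}
Let $\MI$ denote mutual information. As the margins do not depend on $\theta$, the divergence equals $\sum_{t=2}^{n+1}\MI(X_t;X_1,\ldots,X_{t-1})$, which is at most $n\MI(X_3;(X_t)_{t\leq2})$. Put $Y:=\sigma W_1+\psi_1$. The sequence $(X_t)_{t\leq2}$ is a function of $(Y,X_2)$ and $(W_t,\psi_t)_{t\leq0}$, and the latter family is independent of $(Y,X_2,X_3)$. Thus, $\MI(X_3;(X_t)_{t\leq2})\leq\MI(X_3;Y,X_2)$. Finally, $(Y,X_2,X_3)$ has density $\bp_\rho$, while $\bp_0$ is the product of the densities of $(Y,X_2)$ and $X_3$.
\end{proof}

\begin{example}[Laplace noise with a local lattice]\label{ex:noise}
Fix $\gamma\in(0,1)$. For small $\eps$, set
\[
L:=\log\frac1\eps,\qquad \omega^2:=\frac{(1+\gamma)L}{1-\rho},\qquad d:=\frac{2\pi}\omega,\qquad \lambda:=(1+\gamma)\frac{\eps\omega}\pi.
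\]
Let $g(x):=\frac\lambda2e^{-\lambda|x|}$ and $\chi(x):=e^{-x^2/(2L^2)}$. We define
\[
G:=g(x)\,dx+\nu,\qquad \nu:=\eps\sum_{j\in\mathbb Z}\chi(jd)\delta_{jd}-\eps\kappa\chi(x)\,dx,
\]
where $\kappa$ is such that $\nu(\R)=0$. Poisson summation gives $\kappa=d^{-1}\sum_ke^{-L^2k^2\omega^2/2}$, so that $\eps\kappa\sim\lambda/(2+2\gamma)$. Also, $\chi(x)\leq e^{\lambda^2L^2/2}e^{-\lambda|x|}$ and $\lambda L\to0$. Hence, for small $\eps$, we have $\eps\kappa\chi\leq g$, and $G$ is a symmetric law in $\cG_\eps$.
\end{example}

\begin{theorem}\label{th:noise}
Let $G$ be as in Example~\ref{ex:noise} and let $\bg:=g^{\otimes3}$. As $\eps\to0$, uniformly in $\theta\in[0,1]$, we get
\begin{gather}
\sup_{s\in[0,\rho]}\,\sup_{x\in\R^3}\Big|\frac{\bp_s(x)}{\bg(x)}-1\Big|\to0,\label{eq:ratio}\\
\KL(\bp_\rho\|\bp_0)\leq\big(\tfrac12+o(1)\big)\rho^2\lambda^4.\label{eq:KL}
\end{gather}
\end{theorem}
\begin{proof}
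By Poisson summation, for complex $\zeta$ we have
\[
\hat\nu(\zeta)=\frac{\eps\omega L}{\sqrt{2\pi}}\sum_{k\neq0}\Big(e^{-L^2(\zeta-k\omega)^2/2}-e^{-L^2(\zeta^2+k^2\omega^2)/2}\Big).
\]
Consequently, for $|\operatorname{Im}\zeta|\leq\lambda$,
\begin{equation}\label{eq:nu}
|\hat\nu(\zeta)|\leq C\eps L^{3/2},\qquad\text{and}\qquad|\hat\nu(\zeta)|\leq Ce^{-L^2/2}\ \text{ if }|\operatorname{Re}\zeta|\leq\omega-1.
\end{equation}

First, we show~\eqref{eq:ratio}. Fourier inversion along the lines $\operatorname{Im}\zeta=\pm\lambda$ gives
\[
e^{\lambda|x|}|\varphi_{c_0}*\nu(x)|\leq C\big(e^{-L^2/2}+\eps L^{3/2}e^{-c_0(\omega-1)^2/2}\big)=o(\lambda).
\]
Since $\log g$ is $\lambda$-Lipschitz, convolution with a centred Gaussian law of bounded covariance changes $g$, or $\bg$, by a uniform factor $1+o(1)$. Thus, $\varphi_{c_0}*G=(1+o(1))g$. By~\eqref{eq:Q}, we may write $\bp_s=\cN_3(0,\Sigma_s-c_0\mathrm{Id})*(\varphi_{c_0}*G)^{\otimes3}$, and~\eqref{eq:ratio} follows.

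Next, put $\|h\|^2:=\int h^2/\bg$. From~\eqref{eq:ratio} and the expansion of $x\log x-x+1$ at $x=1$, we get $\KL(\bp_\rho\|\bp_0)=(\frac12+o(1))\|\bp_\rho-\bp_0\|^2$. By Plackett's identity, it is enough to show
\begin{equation}\label{eq:goal}
\|\partial_2\partial_3\bp_s\|\leq(1+o(1))\lambda^2,\quad s\in[0,\rho].
\end{equation}
The function $\partial_2\partial_3\bp_s$ is the sum of the eight terms
\[
h=\partial_2\partial_3\big[\cN_3(0,\Sigma_s)*(\mu_1\otimes\mu_2\otimes\mu_3)\big],\quad \mu_j\in\{g,\nu\}.
\]
As $|g'|=\lambda g$, the term without $\nu$ satisfies $|h|\leq(1+o(1))\lambda^2\bg$. We show that every other term has $\|h\|^2=o(\eps^4)$, which implies~\eqref{eq:goal}.

Using $1/g(x)\leq2\lambda^{-1}(e^{\lambda x}+e^{-\lambda x})$ and Plancherel's theorem, we obtain
\[
\|h\|^2\leq C\sum_{y\in\{\pm\lambda/2\}^3}\int_{\R^3}e^{-Q_s(\xi)}\,
\frac{|\hat\mu_1(\zeta_1)|^2}{\lambda}\cdot\frac{|\zeta_2\hat\mu_2(\zeta_2)|^2}{\lambda}\cdot\frac{|\zeta_3\hat\mu_3(\zeta_3)|^2}{\lambda}\,d\xi,\quad\zeta:=\xi+iy.
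\]
Here, $|\hat g(\zeta_j)|\leq\lambda^2/(\frac34\lambda^2+\xi_j^2)$. By~\eqref{eq:Q} and~\eqref{eq:nu}, at the cost of $O(e^{-cL^2})$ we may restrict the integral to $|\xi_j|\leq L$ for all $j$, and to $|\xi_j|\geq\omega-1$ whenever $\mu_j=\nu$. Each coordinate is then of one of three types. Its factor in the product integrates to at most $\eps^{e_j-o(1)}$, with the following exponents.
\begin{center}
\begin{tabular}{|l|l|c|c|}\hline
type & range & $e_1$ & $e_2$, $e_3$\\\hline
low & $\mu_j=g$, $|\xi_j|\leq1$ & 0 & 2\\
high & $\mu_j=g$, $1<|\xi_j|\leq L$ & 3 & 3\\
lattice & $\mu_j=\nu$, $\omega-1\leq|\xi_j|\leq L$ & 1 & 1\\\hline
\end{tabular}
\end{center}
A given triple of types contributes at most $\eps^{e_1+e_2+e_3-o(1)}\sup e^{-Q_s}$. At least one coordinate is of lattice type, so $Q_s\geq(c_0-o(1))L$. This settles all triples with $e_1+e_2+e_3\geq4$. Four triples remain.
\begin{itemize}
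\item For (low, low, lattice) and (lattice, lattice, lattice), the sum of the exponents is $3$, and~\eqref{eq:Q} gives $Q_s\geq(1-\rho)\xi_3^2\geq(1+\gamma-o(1))L$.
\item For (low, lattice, low), the sum is $3$, and $Q_s\geq\xi_2^2-2|\xi_2|\geq(1+\gamma-o(1))L$.
\item For (low, lattice, lattice), the sum is $2$, and $Q_s\geq(1-\rho)(\xi_2^2+\xi_3^2)-|\xi_2|\geq(2+2\gamma-o(1))L$.
\end{itemize}
Each of them contributes at most $\eps^{4+\gamma-o(1)}$, as required.
\end{proof}

\section{Rate optimality of the conditional autocorrelation test}\label{S:cacf}

In this section, we show that one quantile split is enough to match the bound of Theorem~\ref{th:noise}. For an interval $I=[a,b]$ of length $\ell$, put $m:=\E[X_0\mid X_0\in I]$ and
\begin{equation}\label{eq:D}
D(I):=\int_I(x-m)f'(x)\,dx=(b-m)f(b)+(m-a)f(a)-\int_If.
\end{equation}
Given $K\geq1$, we call $I$ {\it $K$-good} if
\[
\ell\geq1/K,\qquad f\geq M/K\ \text{ on }I,\qquad |D(I)|\geq M\ell/K.
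\]
First, we show that the CACF on a good interval is large and can be accurately estimated.

\begin{lemma}\label{lm:power}
Let $G$ be arbitrary, let $I$ be $K$-good, and let $A=I\times I$. Then $\rho_A\geq c\rho K^{-4}\ell^{-2}$. Moreover, for every $B\geq0$ there is $C_1=C_1(\alpha,\beta,B)$ with the following property. If $|p-F(a)|$ and $|q-F(b)|$ are at most $B/\sqrt n$, and $\sqrt n\geq C_1K^{11}\ell/M$, then for every $\theta\in[0,1]$ we get
\[
\bP\Big[|\hat\rho_{(p,q)}-\rho_A|>\frac{C_1K^7}{M\ell\sqrt n}\Big]\leq\frac{\min(\alpha,\beta)}2.
\]
\end{lemma}
\begin{proof}
Put $w:=M\ell$ and write $\bP[A]$ for $\bP[(X_0,X_1)\in A]$. Lemma~\ref{lm:basic}, with $h=1_I$, gives $w^2K^{-2}\leq\bP[A]\leq2w^2$. By exchangeability, $X_0$ and $X_1$ have the same conditional mean $\mu_A$ and the same conditional variance on $A$. Let $h(x):=(x-\mu_A)1_I(x)$. From~\eqref{eq:positive}, we get
\begin{equation}\label{eq:cov}
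\bP[A]\cov_A(X_0,X_1)\geq\Big(\int hf\Big)^2+\rho\Big(\int hf'\Big)^2.
\end{equation}
Also,
\[
D(I)=\int hf'-\frac{f(b)-f(a)}{\int_If}\int hf,
\]
and the fraction is at most $CK$ in absolute value. Hence, the right-hand side of~\eqref{eq:cov} is at least $c\rho D(I)^2K^{-2}\geq c\rho w^2K^{-4}$. The conditional variance is at most $\ell^2$, so the first claim follows.

For the second claim, constants may depend on $B$. As $|f'|\leq CM$, we have $f\geq M/(2K)$ on the interval $I^+$ obtained by extending $I$ by $c/K\leq\ell$ on both sides. The empirical distribution function has variance at most $1/n$ at each point. Thus, by Chebyshev's inequality, with probability as close to one as we require, the four endpoints defining $\hat A$ lie within $CK/(M\sqrt n)$ of those defining $A$. This distance is less than $c/K$ for large $C_1$, because $M\sqrt n\geq C_1K^{10}$.

Rescale both coordinates by $x\mapsto(x-a)/\ell$. For a rectangle $R$, let $\bfm(R)$ be the vector of the six moments of order at most two of the rescaled pair restricted to $R$, without normalisation. Let $\hat\bfm(R)$ be its empirical version. On the event just described, the bound $2M^2$ on the joint density gives $|\bfm(\hat A)-\bfm(A)|\leq CKw/\sqrt n$. Inequality~\eqref{eq:maximal}, with $A_0=\emptyset$ and $S=I^+\times I^+$, gives $|\hat\bfm(\hat A)-\bfm(\hat A)|\leq Cw/\sqrt n$ with high probability.

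Dividing by $\bP[A]\geq w^2K^{-2}$, we see that the conditional moments are estimated with error at most $CK^3/(w\sqrt n)$. Each rescaled coordinate has conditional density at most $2K^2$, and therefore conditional variance at least $1/(48K^4)$. Since $w\sqrt n\geq C_1K^9$, the errors are small compared with the quantities by which we divide. The error of the correlation is thus at most $CK^7/(w\sqrt n)$.
\end{proof}

For $\theta=0$ we have $\rho_A=0$, so Lemma~\ref{lm:power} also bounds the critical value. Consequently, the CACF test with the split $(F(a),F(b))$ is successful as soon as
\begin{equation}\label{eq:enough}
\sqrt n\geq\frac{CK^{11}\ell}{\rho M}.
\end{equation}
Second, we find good intervals, either at the main peak of $f$ or near a steep slope.

\begin{lemma}\label{lm:good}
Let $G$ be arbitrary.
\begin{enumerate}
\item[(a)] There is a $C$-good interval of length at most $2/M$.
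\item[(b)] If $\|f'\|_\infty\geq\eta M$ with $\eta\in(0,1]$, there is a $C\eta^{-23}$-good interval of length at most $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $f(x_0)=M$ and let $I=[a,b]$ be the component of $\{f\geq M/2\}$ containing $x_0$. Then $\ell\leq2/M$ and $f(a)=f(b)=M/2$. As $|f'|\leq CM$, both $I_-:=[a,x_0]$ and $I_+:=[x_0,b]$ have length at least $c$. Their conditional means satisfy $m_+-m_-\geq\ell/4$, since $M/2\leq f\leq M$ on $I$. From~\eqref{eq:D}, we get
\[
D(I_-)+D(I_+)-D(I)=\tfrac M2(m_+-m_-)\geq\tfrac18M\ell.
\]
Thus, one of the three intervals has $|D|\geq M\ell/24$, and it is $C$-good.

(b) After a reflection, we may assume $f'(x_1)\geq\eta M$ for some $x_1$. As $|f''|\leq CM$, we have $f'\geq\eta M/2$ on $[x_1,x_2]$, where $x_2:=x_1+c\eta$. Hence, $f(x_2)\geq c\eta^2M$, and $u:=f'/f$ satisfies $u(x_2)\geq\eta/2$. Let $x_3$ be the first point after $x_2$ with $u(x_3)=\eta/4$. On $[x_2,x_3]$, the function $\log f$ grows at rate at least $\eta/4$ and stays below $\log M$, so $x_3-x_2\leq C\eta^{-2}$. By the mean value theorem, there is $x_4$ with
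\[
u'(x_4)\leq-c\eta^3,\qquad f(x_4)\geq c\eta^2M.
\]
Within distance $c\eta^2$ of $x_4$, we still have $f\geq c\eta^2M$, and therefore $|u''|\leq C\eta^{-6}$. So, $u'\leq-c\eta^3$ on an interval $I$ of length $\ell=c\eta^9$ centred at $x_4$. We conclude that
\[
-D(I)=\int_I(x-m)(u(m)-u(x))f(x)\,dx\geq c\eta^5M\ell^3\geq c\eta^{23}M\ell.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:rate}
There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that for all $\theta\in(0,1]$ and $\eps\in(0,1]$ we get
\[
\frac{c}{\rho^2\eps^4\log^2(e/\eps)}\leq n_*(\theta,\eps)\leq n_{\rm c}(\theta,\eps)\leq\frac{C}{\rho^2\eps^4\log^2(e/\eps)}.
\]
The split used for the upper bound depends only on $F$ and $\eps$.
\end{theorem}
\begin{proof}
By Pinsker's inequality and Lemma~\ref{lm:KL}, a successful test can exist only if $n\KL(\bp_\rho\|\bp_0)\geq2(1-\alpha-\beta)^2$. For $\eps$ below an absolute constant, the lower bound follows from~\eqref{eq:KL} with $\gamma=\frac12$. For the remaining $\eps$, take $G=\delta_0$, for which $\KL(\bp_\rho\|\bp_0)=\frac12\log(1+\theta^2)\leq2\rho^2$.

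For the upper bound, let $G\in\cG_\eps$ and $\eta:=\eps^{1/506}$. If $\|f'\|_\infty\geq\eta M$, Lemma~\ref{lm:good}(b) gives an interval with $K\leq C\eps^{-1/22}$ and
\[
K^{11}\ell/M\leq C\eps^{-3/2}\leq C\eps^{-2}/\log(e/\eps).
\]
Otherwise, apply Lemma~\ref{lm:atom} with $v=1$, $\gamma=\frac12$ and $\omega^2=\log(e/\eta)$. Since $\omega^4e^{\omega^2/2}\eta\leq C$, we get $M^2\geq c\eps^2\log(e/\eps)$. Then, Lemma~\ref{lm:good}(a) gives an interval with
\[
K^{11}\ell/M\leq CM^{-2}\leq C\eps^{-2}/\log(e/\eps).
\]
In both cases, the claim follows from~\eqref{eq:enough}.
\end{proof}

The two-sided test of \cite{PJPW2024} rejects whenever the one-sided test of level $\alpha/2$ does, so Theorem~\ref{th:rate} applies to it as well. Next, we show that knowledge of the noise law is worth at most a constant factor.

\begin{corollary}\label{cor:unknown}
There is a test based on $2n+2$ observations, which uses one conditional autocorrelation with a data-driven split and depends on neither $G$ nor $\theta$, with the following property. It is successful for all $G\in\cG_\eps$ whenever $n\geq C_2\rho^{-2}\eps^{-4}\log^{-2}(e/\eps)$, where $C_2=C_2(\alpha,\beta)$ and $\eps$ is known.
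\end{corollary}
\begin{proof}
Fix a countable subset of $\cG_\eps$ whose marginal distribution functions are uniformly dense among those generated by $\cG_\eps$. Choose from it $\tilde G$ which minimises, up to $1/n$, the uniform distance between $\tilde F$ and the empirical distribution function of $X_1,\ldots,X_n$. The Dvoretzky--Kiefer--Wolfowitz inequality, applied to odd and even times, gives $\|\tilde F-F\|_\infty\leq B/\sqrt n$ with probability at least $1-\min(\alpha,\beta)/2$, for some $B=B(\alpha,\beta)$. On this event, Landau's inequality $\|u'\|_\infty^2\leq2\|u\|_\infty\|u''\|_\infty$ and Lemma~\ref{lm:basic} yield
\[
\Delta:=\frac{\|\tilde f-f\|_\infty}{M+\tilde M}\leq C(\eps\sqrt n)^{-1/2}\leq CC_2^{-1/4}\eps^{1/4}.
\]
Let $I=[a,b]$ be the $K$-good interval selected for $\tilde G$ in the proof of Theorem~\ref{th:rate}. As $K\leq C\eps^{-1/22}$, the number $K^2\Delta$ is small for large $C_2$. Replacing $\tilde f$ by $f$ moves $m$ by at most $CK\Delta\ell$ and hence, by~\eqref{eq:D}, moves $D(I)$ by at most $CK\Delta M\ell$. Thus, $I$ is $2K$-good for $f$, and $\tilde M/M\in[\frac12,2]$.

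Compute $\hat\rho_{(\tilde F(a),\tilde F(b))}$ from $X_{n+2},\ldots,X_{2n+2}$, which are independent of $\tilde G$. Reject if it exceeds $2C_1(2K)^7/(\tilde M\ell\sqrt n)$. By Lemma~\ref{lm:power}, this test is successful for large $C_2$.
\end{proof}

\begin{remark}[Stable noise]
The second noise of \cite{PJPW2024} is symmetric stable and has no atom, but the same lemmas apply. Fix the stability index in $(0,2)$, allow constants to depend on it, and let the scale be $\varsigma\geq1$. The noise density $g$ satisfies $|g'|\leq Cg/\varsigma$. Hence, $\bp_0\geq c\bg$ and $|\partial_2\partial_3\bp_s|\leq C\varsigma^{-2}\bg$, so that $\KL(\bp_\rho\|\bp_0)\leq\int(\bp_\rho-\bp_0)^2/\bp_0\leq C\rho^2\varsigma^{-4}$. Also, $M\geq c/\varsigma$. By Lemma~\ref{lm:KL}, Lemma~\ref{lm:good}(a) and~\eqref{eq:enough}, the best test and the best CACF test both need a sample of order $\varsigma^4/\rho^2$.
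\end{remark}

\section{Exact constants in serial dependence detection}\label{S:exact}

In this section, we sharpen Theorem~\ref{th:rate} for frequent and for rare noise. The following lemma replaces Pinsker's inequality.

\begin{lemma}\label{lm:NP}
Let $\mu>0$ and $\limsup_k\KL(\bP_k\|\mathbb Q_k)\leq\mu^2/2$. Assume that some statistics $T_k$ converge in law to $\cN(0,1)$ under $\mathbb Q_k$ and to $\cN(\mu,1)$ under $\bP_k$. Then, any level $\alpha$ tests of $\mathbb Q_k$ against $\bP_k$ have power at most $\Phi(\mu-z_\alpha)+o(1)$.
\end{lemma}
\begin{proof}
Let $V_k\in\{0,1\}$ be the decisions. Along a subsequence, $(T_k,V_k)$ converges in law under both hypotheses. By data processing and lower semicontinuity, the divergence between the two limit laws of $(T,V)$ is at most $\mu^2/2$. This value is already attained by the laws of $T$. By the chain rule, the conditional law of $V$ given $T$ is the same under both limits. So, $V$ is a randomised level $\alpha$ test based on $T$, and the Neyman--Pearson lemma applies.
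\end{proof}

\subsection{Frequent external noise}

\begin{theorem}\label{th:frequent}
As $\eps\to0$, uniformly in $\theta\in(0,1]$, we get
\[
n_*(\theta,\eps)=(1+o(1))\,z^2N,\qquad N:=\frac{\pi^4(1-\rho)^2}{\rho^2\eps^4\log^2(1/\eps)}.
\]
\end{theorem}
\begin{proof}
We work along arbitrary sequences of parameters with $\eps\to0$, pass to subsequences when needed, and write $L=\log(1/\eps)$. For a function $h$, let
\[
T(h):=n^{-1/2}\sum_{t=1}^nh(X_t)h(X_{t+1}).
\]

We start with the classical runs statistic. Let $h:=2(1_{(x_0,\infty)}-\bP[X_0>x_0])$ and assume $n\to\infty$, $M\to0$ and $\int h^2f\to\tau\in[0,1]$. We claim that, under both hypotheses,
\begin{equation}\label{eq:runs}
T(h)-\E T(h)\overset d\longrightarrow\cN(0,\tau^2).
\end{equation}
For the i.i.d.\ series $X_t':=W_t+\psi_t$, this follows from the central limit theorem. Next, we have
\[
\bP[h(X_t)\neq h(\psi_t)]\leq\bP[|Z_t|\geq|\psi_t-x_0|]\leq\E e^{-(\psi_t-x_0)^2/2}\leq\sqrt{2\pi}M,
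\]
and the same holds for $X_t'$. By $2$-dependence, the difference between the statistics computed from $X$ and from $X'$ has variance at most $CM$. This gives~\eqref{eq:runs}.

{\it Lower bound.} Take $G$ from Example~\ref{ex:noise}, fix $\mu\in(0,z)$, and set $n:=[\mu^2\rho^{-2}\lambda^{-4}]$. By Lemma~\ref{lm:KL} and~\eqref{eq:KL}, the divergence between the hypotheses is at most $\mu^2/2+o(1)$. For $x_0=0$, we have $h=\sgn$ almost everywhere and $\tau=1$. Plackett's identity and~\eqref{eq:ratio} give
\[
\E[\sgn X_2\,\sgn X_3]=4\int_0^\rho\!\!\int_\R\bp_s(x,0,0)\,dx\,ds=(1+o(1))\rho\lambda^2.
\]
Hence, $\E T(h)\to\mu$ under the alternative. By~\eqref{eq:runs} and Lemma~\ref{lm:NP}, eventually no test is successful with this, or any smaller, sample size. Since $\rho^2\lambda^4=(1+\gamma)^6/N$, it remains to let $\mu\to z$ and $\gamma\to0$.

{\it Upper bound.} Fix $\mu>z$, choose $\gamma$ with $(1-\gamma)^6\mu>z+\gamma$, and set $n:=\lceil\mu^2N\rceil$ and $v:=1-\rho$. It is enough to show that, for every sequence $G\in\cG_\eps$, a successful test exists along a subsequence. First, assume that
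\begin{equation}\label{eq:high}
M\geq(1-\gamma)^3\frac{\eps}{2\pi}\sqrt{L/v}.
\end{equation}
Take the runs statistic with $f(x_0)=M$. It is centred under the null hypothesis, and under the alternative~\eqref{eq:positive} gives
\[
\E T(h)\geq4\sqrt n\rho M^2\geq(1-\gamma)^6\mu>z+\gamma.
\]
If $M\to0$, then by~\eqref{eq:runs} the test with critical value $z_\alpha+\gamma$ is eventually successful. If $M$ stays away from zero, the mean tends to infinity and the variances are bounded, so Chebyshev's inequality suffices.

Second, assume that~\eqref{eq:high} fails. Lemma~\ref{lm:atom}, with $\omega=(1-\gamma)\sqrt{L/v}$, yields $\|f_v'\|_\infty\geq\eps^{1+(1-\gamma)^2/2+o(1)}$. Fix a real and even Schwartz function $k$ with $1_{[-1,1]}\leq\hat k\leq1_{[-2,2]}$. Put $k_L(x):=Lk(Lx)$ and $u:=k_L*f_v$. Fourier inversion gives $\|u'-f_v'\|_\infty\leq e^{-L^2/4}$. Thus, eventually there is $x_1$ with
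\begin{equation}\label{eq:slope}
|u'(x_1)|^2=\|u'\|_\infty^2\geq\eps^{3-\gamma}.
\end{equation}
As $\hat u$ is supported in $[-2L,2L]$, Bernstein's inequality gives $\|u''\|_\infty\leq2L\|u'\|_\infty$. So, $|u'|\geq\frac12\|u'\|_\infty$ within distance $1/(4L)$ of $x_1$.

Let $h(x):=k_L(x_1-x)-\E k_L(x_1-X_0)$, and let $U'$ be an independent copy of $U$. By~\eqref{eq:positive},
\begin{align*}
\E[h(X_0)h(X_1)]&=\var u(x_1-\sqrt\rho\,U)\\
&\geq\tfrac18\rho\|u'\|_\infty^2\,\E\big[(U-U')^21_{\{|U|,|U'|\leq1/(4L)\}}\big]\geq c\rho L^{-4}\eps^{3-\gamma}.
\end{align*}
Since $\sqrt n\rho=\eps^{-2+o(1)}$, the mean of $T(h)$ is at least $\eps^{1-\gamma+o(1)}$ under the alternative. It is zero under the null hypothesis. Under both hypotheses, the bound on the joint density gives
\[
\var T(h)\leq5\,\E[h(X_0)^2h(X_1)^2]\leq CM^2L^2\leq\eps^{2-o(1)}.
\]
By Chebyshev's inequality, $T(h)$ yields a test with both error probabilities tending to zero.
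\end{proof}

The same argument solves the problem of \cite{Mal1978} asymptotically, as the contamination tends to one. Let $\cI(f):=\int(f')^2/f$ denote the Fisher information.

\begin{corollary}\label{cor:fisher}
As $\eps\to0$, we get $\inf_{G\in\cG_\eps}\cI(\varphi_1*G)\sim\pi^{-2}\eps^2\log(1/\eps)$.
\end{corollary}
\begin{proof}
For the lower bound, use the above dichotomy with $v=1$. If~\eqref{eq:high} holds, then $\cI(f)\geq(\int|f'|)^2\geq4M^2$. Otherwise,~\eqref{eq:slope} and the Cauchy--Schwarz inequality give $\eps^{3-\gamma}\leq CLM\cI(f)$, so $\cI(f)\geq\eps^{2-\gamma+o(1)}$. For the upper bound, take Example~\ref{ex:noise} with $\rho=0$. Then $f=(1+o(1))g$ and $|(\varphi_1*g)'|\leq(1+o(1))\lambda g$. By Plancherel's theorem and~\eqref{eq:nu},
\[
\int\frac{((\varphi_1*\nu)')^2}{g}\leq\eps^{1-o(1)}e^{-(\omega-1)^2}=\eps^{2+\gamma-o(1)}.
\]
Thus, $\cI(f)\leq(1+o(1))\lambda^2$. In both bounds, we let $\gamma\to0$.
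\end{proof}

\subsection{Rare external noise}

For rare noise, the discrete noise of \cite{PJPW2024} is itself asymptotically least favourable, with jump size close to $\sqrt{2\log(1/P)}$. Conditioning plays the role of hard thresholding. The estimates~\eqref{eq:I} and~\eqref{eq:J} below are the classical risk bounds for a sparse normal mean, see \cite{Bic1983} and \cite{DonJoh1994}, and we include their short proofs.

\begin{theorem}\label{th:rare}
As $P\to0$, both $\liminf_{\theta\to0}\rho^2n_*(\theta,1-P)$ and $\limsup_{\theta\to0}\rho^2n_{\rm c}(\theta,1-P)$ are equal to
\[
z^2\big(1+(4+o(1))P\log(1/P)\big).
\]
\end{theorem}
\begin{proof}
Fix a small $P$, and let $\theta\to0$ with $n\rho^2\to\mu^2>0$. As $n_*\le n_{\rm c}$, it suffices to bound $n_*$ from below and $n_{\rm c}$ from above.

{\it Lower bound.} Let $G:=(1-P)\delta_0+\frac P2(\delta_r+\delta_{-r})$, where $r^2=(2-\gamma)\log(1/P)$, and put $\cI:=\cI(f)$. Now $\bp_s$ is a finite Gaussian mixture, and the derivatives of $\log\bp_s$ in $(\theta,s)$ grow polynomially in $x$. Hence, $\KL(\bp_s\|\bp_0)$ is smooth in $(\theta,s)$ near the origin. It vanishes at $s=0$ together with its first derivative in $s$. By Plackett's identity, its second derivative in $s$ at the origin is $\cI^2$. So, by Lemma~\ref{lm:KL}, the divergence between the hypotheses is at most $\mu^2\cI^2/2+o(1)$.

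The function $f'/f$ has at most linear growth. By the central limit theorem and Plackett's identity, $T(f'/f)/\cI$ converges to $\cN(0,1)$ under the null hypothesis and to $\cN(\mu\cI,1)$ under the alternative. Lemma~\ref{lm:NP} gives $\liminf\rho^2n_*\geq z^2/\cI^2$.

Since $f'(x)/f(x)=-\E[Z_0\mid X_0=x]$, we have $\cI=1-\E(\psi_0-\E[\psi_0\mid X_0])^2$. By Bayes' formula, $|\E[\psi_0\mid X_0=x]|\leq rPe^{r|x|-r^2/2}$. On the event $\psi_0=\pm r$, this is at most $rP^{\gamma/2}e^{r|Z_0|}=o(r)$ as $P\to0$. By Fatou's lemma,
\begin{equation}\label{eq:I}
\cI\leq1-(2-\gamma-o(1))P\log(1/P).
\end{equation}
As $\gamma$ is arbitrary, the lower bound follows.

{\it Upper bound.} Let $G\in\cG_{1-P}$ vary arbitrarily with $\theta$. Take $b:=\sqrt{2\log(1/P)}$, $I:=[-b,b]$, $A:=I\times I$ and $(p,q):=(F(-b),F(b))$. Put
\[
h(x):=(x-m)1_I(x),\qquad V:=\int h^2f,\qquad J:=D(I)^2/V.
\]
Uniformly in $G$, the density $f$ is bounded away from zero near $I$, and the density of $(X_0,X_1)$ has bounded derivatives in $(x,y,\rho)$. In particular, $\mu_A=m+o(1)$, and~\eqref{eq:cov} gives $(q-p)\rho_A\geq\rho(J-o(1))$.

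Let $\Gamma$ map the six moments to the correlation, so that $\hat\rho_{(p,q)}=\Gamma(\hat\bfm(\hat A))$. The endpoints of $\hat A$ are within $O_\bP(n^{-1/2})$ of those of $A$. Applying~\eqref{eq:maximal} with $A_0=A$ and a shrinking neighbourhood $S$ of the boundary of $A$, we get
\[
\hat\bfm(\hat A)-\bfm(\hat A)=\hat\bfm(A)-\bfm(A)+o_\bP(n^{-1/2}).
\]
For $R$ near $A$, the function $\Gamma(\bfm(R))$ has bounded second derivatives in $\rho$ and the endpoints of $R$, and it vanishes for $\rho=0$. Therefore, $\Gamma(\bfm(\hat A))=\rho_A+O_\bP(\rho n^{-1/2})$. At $\rho=0$, the differential of $\Gamma$ corresponds to the function $h(x)h(y)/((q-p)V)$. Thus, under both hypotheses, the delta method gives
\[
\sqrt n(q-p)(\hat\rho_{(p,q)}-\rho_A)=\frac{T(h)-\E T(h)}V+o_\bP(1)\overset d\longrightarrow\cN(0,1).
\]
The power of the CACF test is then at least $\Phi(\mu J-z_\alpha)-o(1)$, and so $\limsup\rho^2n_{\rm c}\leq z^2/(\inf_GJ)^2$.

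It remains to bound $J$. As $D(I)=-\E[Z_0h(X_0)]$, we have $J\geq2\,\E[Z_0h(X_0)]-V$. Let $h_0(x):=x1_I(x)$, so that $V\leq\E h_0(X_0)^2$. By symmetry on the event $\psi_0=0$, we get $|m|\leq2Pb$ and $|\E[Z_01_I(X_0)]|\leq P$. Consequently,
\begin{align}
J&\geq1-\E(Z_0-h_0(X_0))^2-4P^2b\nonumber\\
&\geq1-\E[Z_0^21_{\{|Z_0|>b\}}]-P(1+b)^2-4P^2b=1-(2+o(1))P\log(1/P),\label{eq:J}
\end{align}
which gives the upper bound.
\end{proof}

\begin{remark}[Scope of the results]
The constant $C$ produced by the proof of Theorem~\ref{th:rate} is large, and we do not determine the limit of $n_{\rm c}/n_*$ as $\eps\to0$. The comparison concerns worst cases over $\cG_\eps$, so the gain for an individual noise law may be greater. The upper bounds use $\rho>0$ through~\eqref{eq:positive}. Negative correlation and the GARCH signal of \cite{PJPW2024} are not covered.
\end{remark}

\end{document}
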